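# Frame Expansions of BV Functions Beyond Weak $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet coefficients of a planar function of bounded variation lie in weak $\ell_1$. We ask whether one can do better by choosing among the many expansions that a redundant frame offers. We construct a Parseval frame of $L_2(\mathbb R^2)$ in which every $BV$ function has an expansion with coefficients in the Lorentz space $\ell_{1,q}$ for all $q>4$. In particular, each $BV$ function has $n$–term approximation error $o(n^{-1/2})$. No frame reaches $q=4$. We determine the critical power of the logarithmic correction at this endpoint, but not whether that power is attained. If the coefficients are a bounded linear function of the image, as in a Riesz basis, then no finite $q$ is possible.

## 1 Introduction – the question and its answer

We consider expansions $x=F^*\boldsymbol g=\sum_\lambda g_\lambda\phi_\lambda$ in a countable frame of the real space $X=L_2(\mathbb R^2)$, where $Fx=\{\langle x,\phi_\lambda\rangle\}$. Ramlau and Teschke [13] treat nonlinear ill–posed problems by means of the functional

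$$J_\alpha(\boldsymbol g)=\|y^\delta-T(F^*\boldsymbol g)\|^2+2\alpha\Psi(\boldsymbol{Lg}),\tag{1.1}$$

with an isometry $\boldsymbol L$ and a sparsity penalty $\Psi$. They relate such penalties to total variation through the inclusion of $BV$ in weak $B^1_{1,1}$, which is a statement about wavelets. Their frame, however, is arbitrary, and (1.1) may use any expansion of a given image. In [13] this freedom appears as a source of non–uniqueness. We ask whether it can improve the inclusion itself.

Let $BV$ consist of all $x\in X$ whose gradient is a finite measure, with total mass $|x|_{BV}$. Recall that $\|x\|\le C|x|_{BV}$. Writing $g_1^*\ge g_2^*\ge\dots$ for the rearranged moduli of a sequence, we set

$$\|\boldsymbol g\|_{1,\infty}=\sup_k kg_k^*,\qquad \|\boldsymbol g\|_{1,q}^q=\sum_{k\ge0}(2^kg^*_{2^k})^q .$$

The spaces $\ell_{1,q}$ increase from $\ell_1$ at $q=1$ to weak $\ell_1$ at $q=\infty$. For $b\ge0$ we also use

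$$M_b(\boldsymbol g)=\sum_{k\ge0}\Phi_b(2^kg^*_{2^k}),\qquad \Phi_b(\tau)=\frac{\tau^4}{\log^b(e+1/\tau)} .\tag{1.2}$$

Thus $M_0=\|\cdot\|_{1,4}^4$, and a bound on any $M_b$ gives a bound in $\ell_{1,q}$ for every $q>4$.

Cohen, DeVore, Petrushev and Xu [3] proved $\|Fx\|_{1,\infty}\le C|x|_{BV}$ for the Haar basis; see [2] for general wavelets. This estimate underlies results in compressed sensing and denoising [12, 7]. To our knowledge it has remained the best Lorentz estimate valid on all of $BV$, for any basis or frame. Curvelets and shearlets [1, 6] give much faster decay, but for images with piecewise $C^2$ edges. Hypercube arguments [5] show that the rate $n^{-1/2}$ is optimal uniformly over the unit ball of $BV$, which leaves open what happens for a single function. Kislyakov's factorization obstruction, presented in [11], concerns linear maps and $\ell_1$ itself.

We prove the following.

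1. There is one Parseval frame in which every $x\in BV$ has an expansion with $M_b(\boldsymbol g)<\infty$ for all $b>2$, and with $\|\boldsymbol g\|_{1,q}\le C_q|x|_{BV}$ for all $q>4$ (Theorem 7).
2. For every frame there is a set of finite perimeter such that all expansions of its indicator have $M_b(\boldsymbol g)=\infty$ for all $0\le b<2$. In particular, none lies in $\ell_{1,4}$ (Theorem 12).
3. No bounded linear choice of coefficients gives even $kg_k^*\to0$ on all of $BV$ (Theorem 13).

The exponent comes from a simple count. Suppose that a curve of unit length is cut into $n$ arcs, each with relative deviation $\beta$ from its chord. The corrections are $n$ slivers with total $L_2$ norm $\sum\|\cdot\|$ about $\beta^{1/2}$. Finite length makes $\beta^2$ summable over the scales, hence the fourth power. This count also underlies the matching theorem of Leighton and Shor [10], and square summability of flatness is the theme of Jones [8]. We borrow from both. Two further difficulties arise here. First, $\ell_{1,q}$ is not normable, so the coarea formula does not carry estimates from sets to functions. Second, all aspect ratios of slivers have to share one upper frame bound. This is what makes $q=4$ fail.

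Section 2 reduces the problem to Lipschitz graphs and proves the counting estimate that replaces convexity. Section 3 constructs the frame, and Section 4 derives the sparsity estimate. Sections 5 and 6 contain the two negative results. Throughout, $C$ denotes a constant that may change from line to line, and $\hat f(\xi)=\int f(z)e^{-2\pi iz\cdot\xi}dz$.

## 2 On the reduction to Lipschitz graphs

We write points as $z=(s,t)$. A *lens* over an interval $I$ is a function

$$y(s,t)=1_I(s)\big(1_{\{t<h(s)\}}-1_{\{t<\tilde h(s)\}}\big),\tag{2.1}$$

where $h,\tilde h$ are 1–Lipschitz on $I$ and agree at its endpoints. Our first lemma is an elementary signed version of the decomposition into Lipschitz domains in [8].

**Lemma 1** *There are four invertible linear maps $U_1,\dots,U_4$ such that every $x\in BV$ is an $L_2$ limit of finite sums $\sum_i\pi_i\,y_i\circ U_{k_i}$, where $\pi_i>0$, $y_i$ is a lens over $I_i$, and $\sum_i\pi_i|I_i|\le C|x|_{BV}$.*

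*Proof.* Let $U_k$ be the rotation by $k\pi/4$ followed by $(s,t)\mapsto(s,t/3)$. Since $\tan(3\pi/8)<3$, the winding numbers of two kinds of closed polygons have the form $y\circ U_k$.

- A triangle has this form, with $|I|$ at most its diameter. Indeed, one of the four vertical axes makes an angle of at least $\pi/8$ with all three sides.
- A path closed by its chord has this form if all its edge vectors are within the angle $\pi/4$ of the chord vector. Here $|I|$ is at most the length of the chord.

By truncation, smoothing and averaging over a fine grid, we may assume that $x$ is a compactly supported pixel function. Its jumps form a circulation on the grid, which splits without cancellation into simple cycles. Cut each cycle into two arcs. It then suffices to treat a simple polygonal arc of length $p$, closed by its chord, with a bound $Cp$.

Bisect the arc at a point equidistant from its endpoints, and repeat to depth $n$. Each child chord is at least half as long as its parent. Since a simple polygonal arc is bi–Lipschitz to an interval, the lengths of the subarcs tend to zero uniformly. Only subarcs containing a corner differ from their chords. Hence the winding numbers of the inscribed polygons converge in $BV$, and so in $L_2$.

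Fix $n$, write $v_\sigma$ for the chord vector of a subarc $\sigma$, and call the whole arc a *top*. Descend from a top $\sigma$, starting at $\sigma$ itself. Stop at a subarc if it has depth $n$, or if the chord of one of its children makes an angle greater than $\pi/4$ with $v_\sigma$. In the second case both children become tops.

The stopped chords and $v_\sigma$ bound a lens, and each new pair of tops forms a triangle with its parent. These lenses and triangles add up to the winding number of the inscribed polygon. Their intervals have total length at most $2\sum_{\rm tops}|v_\sigma|$.

Put $e=v_\sigma/|v_\sigma|$. The new tops created by $\sigma$ and its stopped subarcs of depth $n$ partition $\sigma$, so their chords satisfy

$$\sum|v|-|v_\sigma|=\sum(|v|-e\cdot v).$$

All terms on the right are non–negative. Two sibling tops have chords of equal length, so together they contribute at least one seventh of the sum of these lengths. Summed over $\sigma$, the left side telescopes to at most $p$. Hence $\sum_{\rm tops}|v_\sigma|\le8p$. □

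Every interval lies in an interval of comparable length from one of the three dyadic systems

$$\{2^{-k}([0,1)+n+(-1)^k i/3):k,n\in\mathbb Z\},\qquad i=0,1,2.$$

We may enlarge the interval of a lens by extending $h,\tilde h$ by common constants. Until the end of Section 3 we therefore fix one dyadic system $\mathcal D$ and a finite sum

$$x=\sum_i\pi_iy_i,\qquad I_i\in\mathcal D,\qquad\sum_i\pi_i|I_i|\le1 .\tag{2.2}$$

Let $H$ be the list of all functions $h_i,\tilde h_i$ occurring in it. Each $h\in H$ has a weight $\pi_h$ and an interval $I_h$.

For dyadic $I\subset I_h$, let $s_I$ be its left endpoint, $L_I$ the affine interpolant of $h$ at its endpoints, and $\theta_I$ the slope of $L_I$. The slopes on its two children are $\theta_I\pm\beta_I$, with $0\le\beta_I\le1$. We suppress $h$ in this notation. Bessel's inequality for the Haar coefficients of $h'$ gives $\sum_I\beta_I^2|I|\le|I_h|$.

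**Lemma 2** *For each $h$ there are integers $a_I\ge0$, differing by at most one between parent and child, such that*

$$a_{I_h}=0,\qquad\beta_I\le2^{-a_I},\qquad\sum_I4^{-a_I}|I|\le C|I_h| .$$

*Proof.* Put $\tilde\beta_{I_h}=1$ and $\tilde\beta_I=\beta_I$ otherwise. With $d$ the distance in the dyadic tree, define

$$a_I=\big\lfloor-\log_2\sup_J2^{-d(I,J)}\tilde\beta_J\big\rfloor .$$

Only the last assertion needs an argument. We have $4^{-a_I}\le4\sum_J4^{-d(I,J)}\tilde\beta_J^2$. Sorting the $I$ by the numbers $u,v$ of steps up and down from $J$ gives

$$\sum_I4^{-d(I,J)}|I|\le\sum_{u,v\ge0}4^{-u-v}2^u|J|\le C|J| .$$

Now use $\sum_J\tilde\beta_J^2|J|\le2|I_h|$. □

We think of $(h,I)$ as a plate of length $|I|$ and width $w_I=2^{-a_I}|I|$, and we merge plates that nearly coincide. Fix $a\ge0$. To each pair $(h,I)$ with $a_I=a$ assign the label

$$P=(I,p_1,p_2),\qquad p_1=\lfloor2^a\theta_I\rfloor,\quad p_2=\lfloor h(s_I)/w_I\rfloor .$$

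Let $H_P$ be the set of those $h$ that produce $P$, and put $\nu^a_P=|I|\sum_{h\in H_P}\pi_h$.

**Proposition 3** *We have $\|\boldsymbol\nu^a\|_{1,\infty}\le C$ uniformly in $a$. The numbers $e_a=4^{-a}\|\boldsymbol\nu^a\|_{\ell_1}$ satisfy $\sum_ae_a\le C$.*

*Proof.* The second assertion follows from Lemma 2. For the first, fix a label $P'$ over $I'$, and let $I$ be the $u$–th ancestor of $I'$, $u\ge1$. We claim that at most $Cu2^{u/2}$ labels $P$ over $I$ have $H_P\cap H_{P'}\ne\emptyset$.

For $h$ in this intersection we have $a_I=a_{I'}=a$. On the $i$–th interval of the chain from $I$ to $I'$, Lemma 2 therefore gives $\beta\le2^{-a+\min(i,u-i)}$. Consequently,

$$|\theta_I-\theta_{I'}|\le C2^{u/2-a},\qquad|L_I(s_{I'})-h(s_{I'})|\le uw_I .$$

The first inequality leaves $C2^{u/2}$ choices of $p_1$. Once $p_1$ is chosen, the second determines $h(s_I)$ up to $Cuw_I$, which leaves $Cu$ choices of $p_2$. This proves the claim.

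We finish with an $L_2$ argument in the manner of Córdoba [4]. The set $\{(s,h):s\in I_h\}$, with measure $ds$ times the weights $\pi_h$, has mass at most 2. Take any $n$ labels with $\nu_P^a>\tau$ and put

$$f_P=(\tau/\nu^a_P)\,1_{I\times H_P}\le1 .$$

Then $\int f_P=\tau$. Distinct labels over the same interval give disjoint supports, and $\int f_Pf_{P'}\le2^{-u}\tau$ in the situation of the claim. Hence

$$(n\tau)^2\le2\int\Big(\sum_Pf_P\Big)^2\le2n\tau\Big(1+C\sum_{u\ge1}u2^{-u/2}\Big),$$

that is, $n\tau\le C$. □

## 3 On the construction of the frame

The frame contains sheared atoms of every aspect ratio $2^n$ at every scale. We use the weights

$$c_n=\frac1{\sqrt{n+2}\,\log(n+2)},\qquad\sigma_n=\frac{2^{-n/2}}{c_n},$$

and note that $c_n$ decreases and $\sum c_n^2<\infty$. For integers $j$, $n\ge0$ and $|l|\le2^n$, let

$$\Omega_{jnl}=\{\xi:\ 2^{j-1}\le|\xi|\le2^{j+1},\ |\xi_1+l2^{-n}\xi_2|\le2^{j-n+2}\}.$$

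Replacing the first condition by $|\xi_2|\le2^{j+1}$ gives a parallelogram of area $V_{jn}=2^{2j-n+5}$. Its dual lattice $\Gamma_{jnl}$ is generated by $2^{n-j-3}(1,l2^{-n})$ and $2^{-j-2}(0,1)$. For $\lambda=(j,n,l,z)$ with $z\in\Gamma_{jnl}$, define the real function $\phi_\lambda$ by

$$\hat\phi_\lambda(\xi)=c_nV_{jn}^{-1/2}\,1_{\Omega_{jnl}}(\xi)\,e^{-2\pi iz\cdot\xi},$$

and let $F_0$ be the analysis operator of this family.

Then $F_0^*F_0$ is the Fourier multiplier $\sum c_n^21_{\Omega_{jnl}}$. It is bounded, because for fixed $n$ each $\xi$ lies in boundedly many of these sets. Indeed, at most three $j$ occur. If $|\xi_2|\ge2^{j-4}$, boundedly many $l$ occur, and otherwise membership forces $n\le3$.

If $f\in L_1$ has spectrum in $\Omega_{jnl}$, Fourier series on the parallelogram and the Plancherel–Pólya inequality give

$$f=\sum_{z\in\Gamma_{jnl}}c_n^{-1}V_{jn}^{-1/2}f(z)\,\phi_{(j,n,l,z)},\qquad\sum_{z\in\Gamma_{jnl}}|f(z)|\le CV_{jn}\|f\|_{L_1}.\tag{3.1}$$

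The constant is absolute by affine invariance.

We need two facts about weak $\ell_1$.

**Lemma 4** *(i) We have $\|\sum_i\boldsymbol g_i\|_{1,\infty}^{1/2}\le\sum_i\|\boldsymbol g_i\|_{1,\infty}^{1/2}$.*

*(ii) Let $R\ge2$ and $\omega_{P\lambda}\ge0$. Suppose that, for all $P$ and $\lambda$,*

$$\sum_\lambda\omega_{P\lambda}\le1,\qquad\sum_\lambda\omega_{P\lambda}^{1/2}\le R,\qquad\sum_P\omega_{P\lambda}\le R .$$

*Then $g_\lambda=\sum_P\nu_P\omega_{P\lambda}$ satisfies $\|\boldsymbol g\|_{1,\infty}\le C\log R\,\|\boldsymbol\nu\|_{1,\infty}$.*

*Proof.* Recall that $\|\boldsymbol g\|_{1,\infty}=\sup_\tau\tau\,\#\{|g_\lambda|>\tau\}$. For (i), divide the level $\tau$ among the summands in proportion to $\|\boldsymbol g_i\|_{1,\infty}^{1/2}$.

For (ii), let $\boldsymbol\nu\ge0$ and $\|\boldsymbol\nu\|_{1,\infty}=1$. The entries $\nu_P\le\tau/R$ contribute at most $\tau$ to each $g_\lambda$. The entries in $(\tau/R,\tau R^2]$ have sum at most $C\log R$, so their contribution exceeds $\tau$ at no more than $C\tau^{-1}\log R$ indices. The remaining entries satisfy $\sum\nu_P^{1/2}\le2/(R\sqrt\tau)$. The square roots of their contributions thus sum to at most $2/\sqrt\tau$, so these contributions exceed $\tau$ at no more than $2/\tau$ indices. □

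Fix a smooth even function $\kappa$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\hat K^0(\xi)=\kappa(|\xi|)-\kappa(2|\xi|),\qquad\hat K^k(\xi)=\frac{\xi_k}{2\pi i|\xi|^2}\hat K^0(\xi)\quad(k=1,2),$$

and put $K^k_j=4^jK^k(2^j\cdot)$ and $\Delta_jx=K_j^0*x$. Then $x=\sum_j\Delta_jx$ in $X$, and

$$\Delta_jx=2^{-j}(K_j^1*\partial_1x+K_j^2*\partial_2x).\tag{3.2}$$

Consider a pair $(h,I)$ with label $P$. Write $a=a_I$, $\ell=|I|$ and $w=w_I=2^{-j_I}$. A *segment measure* of $(h,I)$ is the image $\mu$ of Lebesgue measure on a subinterval of $I$ under $s\mapsto(s,L_I(s)+t_0)$, where $|t_0|\le w$. We use the coordinates

$$Z_P(s,t)=\Big(\frac{s-s_I}\ell,\ \frac tw-p_2-p_1\frac{s-s_I}\ell\Big).$$

**Lemma 5** *Let $\mu$ be a segment measure, $u\ge0$, $j=j_I-u$ and $r=\max(a-u,0)$. For $k=0,1,2$ we have*

$$w\,K_j^k*\mu=\sum_{n=0}^rF_0^*\boldsymbol d^n,$$

*where $\boldsymbol d^n$ is supported on the indices $\lambda=(j,n,l,z)$ with $l=\lfloor2^{n-a}p_1\rfloor$. With $v=\max(u,a-n)$,*

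$$\|\boldsymbol d^n\|_{\ell_1}\le C\sigma_a\ell\,2^{-v/2},\qquad|d^n_\lambda|\le C\sigma_a\ell\,2^{7v}(1+|Z_P(z)|)^{-6}.\tag{3.3}$$

*Proof.* Let $\rho$ be the indicator of the subinterval defining $\mu$. Let $q_0$ be the Dirac mass on $\mathbb R$, and let $\hat q_n=\kappa(2^{n-j}\cdot)$ for $n\ge1$. Split $\rho$ into

$$\rho_n=(q_n-q_{n+1})*\rho\quad(0\le n<r),\qquad\rho_r=q_r*\rho .$$

Translation by $s$ changes $\rho$ by at most $2|s|$ in $L_1$. Moreover $\ell=2^{a-u-j}$, so the kernels that occur have width at most $\ell$. Hence

$$\|\rho_n\|_{L_1}\le C\min(2^{n-j},\ell),\qquad|\rho_n(s)|\le C(1+|s-s_I|/\ell)^{-6}.$$

Let $\mu_n$ be the image of $\rho_n\,ds$ on the line carrying $\mu$, and put $f_n=wK_j^k*\mu_n$. For $n\ge1$ its spectrum satisfies $|\xi_1+\theta_I\xi_2|\le2^{j-n+1}$. Since $l=\lfloor2^n\theta_I\rfloor$, the spectrum lies in $\Omega_{jnl}$. For $n=0$ this inclusion is automatic.

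Take $\boldsymbol d^n$ from (3.1). As $c_n\ge c_a$,

$$\|\boldsymbol d^n\|_{\ell_1}\le Cc_a^{-1}2^{j-n/2}w\min(2^{n-j},\ell)=C\sigma_a\ell\min\big(2^{-(a-n)/2},2^{(a-n)/2-u}\big),$$

which gives the first estimate.

If $z(s)$ is the point of the line with first coordinate $s$, then for every $z$

$$1+|Z_P(z)|\le C2^u(1+|s-s_I|/\ell)(1+2^j|z-z(s)|).$$

Since $|K_j^k(z)|\le C4^j(1+2^j|z|)^{-8}$ and $w2^j\le1$, integration in $s$ gives $|f_n(z)|\le C2^{6u}(1+|Z_P(z)|)^{-6}$. Finally, $c_n^{-1}V_{jn}^{-1/2}\le2^u\sigma_a\ell$. □

**Proposition 6** *Every $x$ as in (2.2) can be written as $x=F_0^*\sum_{a\ge0}\boldsymbol g^a$, with*

$$\|\boldsymbol g^a\|_{1,\infty}\le C\sigma_a,\qquad\|\boldsymbol g^a\|_{\ell_1}\le C\sigma_a4^ae_a,\qquad\sum_ae_a\le C.\tag{3.4}$$

*Proof.* For $h\in H$, let $D_I$ be the signed indicator of the triangle between the chord over $I$ and the chords over its children. Then $\sum_ID_I$ converges in $L_1$ to the lens between $h$ and its chord over $I_h$.

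Fix $j$. The number $j_I$ increases by 0, 1 or 2 from parent to child, and it tends to infinity with the depth. So the intervals with $j_I<j$ form a finite tree. If this tree is non–empty, then

$$\nabla\sum_{j_I<j}D_I=\sum_{j_{\hat I}<j\le j_I}(\theta_I,-1)\mu_I-(\theta_{I_h},-1)\mu_{I_h},$$

where $\hat I$ is the parent of $I$ and $\mu_I$ is the segment measure of the whole chord. The last term is the same for the two graphs of a lens, so it cancels in (2.1). By (3.2), $\Delta_jx$ is therefore the sum, with factors $\pm\pi_h$, of the pieces

$$\Delta_jD_I\quad(j\le j_I),\qquad2^{-j}(\theta_IK_j^1-K_j^2)*\mu_I\quad(j_{\hat I}<j\le j_I).$$

Up to sign, $D_I$ is an integral of segment measures over a range of $t_0$ of length $\beta_I|I|/2\le w_I$. In the second kind of piece we have $2^{-j}\le2w_I$. Thus the conclusion of Lemma 5 holds for both kinds.

Fix $a,u,n$. For a label $P$, add the moduli of the corresponding coefficient vectors over $h\in H_P$, with weights $\pi_h$. By (3.3) the result has the form $C\sigma_a2^{-v/2}\nu_P^a\,\omega_{P\lambda}$, where

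$$\sum_\lambda\omega_{P\lambda}\le1,\qquad\omega_{P\lambda}\le C2^{8v}(1+|Z_P(z)|)^{-6},$$

and $P$ determines $(j,n,l)$.

In the coordinates $Z_P$, the lattice $\Gamma_{jnl}$ consists of columns at distance at least $2^{-v-3}$, with spacing at least $1/4$ in each column. Hence $\sum_\lambda\omega_{P\lambda}^{1/2}\le C2^{5v}$.

Conversely, $\lambda$ determines $|I|$ and leaves at most $2^v$ values of $p_1$. For each of these, the first coordinate of $Z_P(z)$ runs through a translate of $\mathbb Z$ as $I$ varies. For fixed $I$ the second does so as $p_2$ varies. Hence $\sum_P\omega_{P\lambda}\le C2^{9v}$.

By Lemma 4(ii) and Proposition 3, the sum over $P$ has weak $\ell_1$ quasi–norm at most $C\sigma_a(1+v)2^{-v/2}$. Its $\ell_1$ norm is at most $C\sigma_a2^{-v/2}4^ae_a$. For each $v$ there are at most $2v+1$ pairs $(u,n)$. Let $\boldsymbol g^a$ be the sum of all signed contributions with the given $a$. Then Lemma 4(i) yields (3.4).

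The same estimates put the sum of the moduli of all contributions in $\ell_{1,\infty}\subset\ell_2$. We may therefore regroup them according to $j$, and obtain $F_0^*\sum_a\boldsymbol g^a=\sum_j\Delta_jx=x$. □

## 4 Sparsity properties of the expansion

Take the union of the four families $\{\phi_\lambda\circ U_k\}$, and let $S\le B\cdot I$ be its frame operator. Adjoin the images of an orthonormal basis under $(B\cdot I-S)^{1/2}$, and divide all vectors by $\sqrt B$. The result is a Parseval frame. In this section $F$ denotes its analysis operator.

**Theorem 7** *For every $x\in BV$ with $|x|_{BV}\le1$ there is $\boldsymbol g$ with $F^*\boldsymbol g=x$ and*

$$M_b(\boldsymbol g)\le C_b\qquad\text{for all }b>2 .$$

*Consequently, every $x\in BV$ has an expansion with $\|\boldsymbol g\|_{1,q}\le C_q|x|_{BV}$ for all $q>4$.*

*Proof.* Consider first one of the finite sums of Lemma 1. It splits into twelve parts, according to the linear map and the dyadic system. By Proposition 6 and Lemma 4(i), it has an expansion $\boldsymbol g=\sum_a\boldsymbol g^a$ satisfying (3.4).

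Put $\tau_k=2^kg^*_{2^k}$. For $n\ge0$ write $\boldsymbol g=\boldsymbol g'+\boldsymbol g''$ with $\boldsymbol g'=\sum_{a<n}\boldsymbol g^a$. Lemma 4(i) gives $\|\boldsymbol g''\|_{1,\infty}\le C\sigma_n$. Using $g^*_{2i-1}\le(g')_i^*+(g'')_i^*$, we obtain

$$\tau_k\le\tau_k'+C_1\sigma_n,\qquad\sum_k\tau_k'\le C\|\boldsymbol g'\|_{\ell_1},$$

with $\tau_k'\ge0$. Since $\sigma_a/\sigma_n\le2^{(n-a)/2}$ for $a<n$,

$$N_n:=\#\{k:\tau_k>2C_1\sigma_n\}\le C\sum_{a<n}2^{(n-a)/2}4^ae_a .$$

In particular $N_0=0$. If $\tau_k>0$, let $n\ge1$ be minimal with $\tau_k>2C_1\sigma_n$. For $b>2$ we then have $\Phi_b(\tau_k)\le\Phi_b(2C_1\sigma_{n-1})\le C_b4^{-n}$. Therefore

$$M_b(\boldsymbol g)\le C_b\sum_n4^{-n}N_n\le C_b\sum_ae_a\sum_{n>a}2^{-3(n-a)/2}\le C_b .$$

For general $x$, the expansions of the approximating sums are bounded in $\ell_2$. A subsequence converges weakly to an expansion of $x$. Each $g_k^*$ is lower semi–continuous under coordinatewise convergence, so Fatou's lemma preserves all the bounds. The last assertion follows by homogeneity. □

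**Corollary 8** *Let $E_n(x)$ be the $L_2$ error of best $n$–term approximation in this frame. For $x\in BV$ and $q>4$,*

$$\sum_{k\ge0}\big(2^{k/2}E_{2^k}(x)\big)^q\le C_q|x|_{BV}^q .$$

*In particular, $E_n(x)=o(n^{-1/2})$ for each $x\in BV$.*

*Proof.* Keeping the $2^k$ largest coefficients gives $2^kE_{2^k}(x)^2\le\sum_{i\ge k}2^{k-i}\tau_i^2$. Apply Young's inequality in $\ell_{q/2}$. □

## 5 On the optimality of the exponent

We show that at every fine scale a frame has to neglect some aspect ratio. We then build a curve whose oscillations have the neglected shapes. Only the upper frame bound is used, so we work with Bessel families.

Choose $\chi\in C_c^\infty(0,1)$ and an even $\psi\in C_c^\infty(\mathbb R)$, both with integral zero and $L_2$ norm one. We require that $\psi$ equals a constant $\psi_0>0$ on $[-Q,Q]$, where $Q=\|\chi\|_\infty+1$. Let $w$ be a negative power of two, and let $a\ge0$ be an integer with $m=m_a=2^{-a}/w\ge1$. For a line $L_\omega(s)=\omega_0+\omega_1s$, the functions

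$$e_i(s,t)=(m/w)^{1/2}\chi(ms-i)\,\psi\Big(\frac{t-L_\omega(s)}w\Big),\qquad0\le i<m,\tag{5.1}$$

are orthonormal. Let $\Pi_{\omega,a}$ be the projection onto their span.

**Lemma 9** *For fixed $w$, all $\phi\in X$ and all $\omega,\omega'$,*

$$\int_{\mathbb R^2}\|\Pi_{\omega,a}\phi\|^2d\omega\le Cm_aw^2\|\phi\|^2,\qquad\|\Pi_{\omega,a}\Pi_{\omega',a'}\|\le C2^{-|a-a'|/2}.$$

*Proof.* Let $\tilde\phi(s,\xi)$ be the Fourier transform in $t$. Plancherel's theorem, first in $\omega_0$ and then in $\omega_1$, gives

$$\int|\langle\phi,e_i\rangle|^2d\omega=mw\iint\frac{|\hat\psi(w\xi)|^2}{|\xi|}\chi(ms-i)^2|\tilde\phi(s,\xi)|^2ds\,d\xi .$$

Use $|\hat\psi(\xi)|^2\le C|\xi|$ and sum over $i$.

For the second estimate let $a<a'$, and let $e'_k$ be the functions (5.1) for $\omega',a'$, with $m'=m_{a'}$. Integration in $t$ gives

$$\langle e_i,e_k'\rangle=\sqrt{mm'}\int\chi(ms-i)\chi(m's-k)\,r(s)\,ds,$$

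where $r$ is the autocorrelation of $\psi$ composed with an affine function. The variation of $\chi(m's-k)r(s)$ is thus bounded independently of the two lines. Since $\chi$ has integral zero,

$$\sum_i|\langle e_i,e_k'\rangle|\le C(m'/m)^{1/2}.$$

Each $i$ interacts with only one $k$, and the estimate follows. □

**Lemma 10** *Let $0<\vartheta<1/2$ and $\eta>0$, and let the integer $N$ be sufficiently large in terms of these. For every dyadic $w\le4^{-N}$ and every Bessel family with bound 1, there is an integer $a\in[N,2N]$ with*

$$\int_{[0,1]^2}\#\{\lambda:\|\Pi_{\omega,a}\phi_\lambda\|>N^{-\vartheta}\}\,d\omega\le\eta m_a/10 .$$

*Proof.* Put $c=N^{-\vartheta}$ and $R=N^{(1-2\vartheta)/4}$. For $\omega\in[0,1]^2$, every $f$ in the range of $\Pi_{\omega,a}$ is supported inside a fixed square and satisfies $\|\nabla^kf\|\le C_kw^{-k}\|f\|$.

Let $\mathcal P$ be the projection onto the trigonometric polynomials on that square with frequencies at most $R/w$. Then $\|\Pi_{\omega,a}(I-\mathcal P)\|\le C_kR^{-k}$, which is at most $c/2$ for a suitable $k$ and large $N$. The Bessel bound gives

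$$\sum_\lambda\|\mathcal P\phi_\lambda\|^2\le\operatorname{rank}\mathcal P\le CR^2w^{-2}.\tag{5.2}$$

Let $a$ run through $[N,2N]$ in steps of $\lceil8\log_2N\rceil$. Fix $\phi=\mathcal P\phi_\lambda$, so that $\|\phi\|\le1$, and set

$$O_a=\{\omega\in[0,1]^2:\|\Pi_{\omega,a}\phi\|>c/2\},\qquad S_a=\frac1{m_aw^2}\int_{O_a}\Pi_{\omega,a}\,d\omega .$$

Lemma 9 gives $0\le S_a\le C$ and $|O_a|\le Cc^{-2}m_aw^2$. For $a\ne a'$ it follows that

$$\|S_aS_{a'}\|\le Cc^{-4}N^{-4}\le CN^{-2}.$$

Thus $Y=\sum_a\langle S_a\phi,\phi\rangle$ satisfies

$$Y^2\le\|\phi\|^2\Big\|\sum_aS_a\phi\Big\|^2\le C\|\phi\|^2(Y+\|\phi\|^2).$$

Hence $Y\le C\|\phi\|^2$, and so $\sum_a|O_a|/m_a\le Cc^{-2}w^2\|\phi\|^2$.

Now sum over $\lambda$ and use (5.2). The integrals in the statement, divided by $m_a$, have sum at most $CR^2c^{-2}=CN^{1/2+\vartheta}$. There are at least $N/(C\log N)$ of them, which proves the lemma. □

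The next step is a hypercube argument in the tradition of [5], adapted to infinitely many short vectors. We use Sudakov's inequality [9, Chapter 3]: if $G$ is a standard Gaussian vector and $W=\mathbb E\sup_{v\in\mathcal K}\langle G,v\rangle$, then $\mathcal K\subset\mathbb R^m$ can be covered by $\exp(CW^2/\rho^2)$ balls of radius $\rho$.

**Lemma 11** *For $0<\delta\le1/20$ there is $\eta>0$ with the following property. Let $0<c\le1$, and let $u_\lambda\in\mathbb R^m$ satisfy $\sum_\lambda|u_\lambda|^2\le m$, with at most $\eta m$ of them longer than $c$. Then at most $2^{m/2}$ points of $\{-1,1\}^m$ lie within distance $\sqrt m/20$ of a sum $\sum_\lambda g_\lambda u_\lambda$ for which*

$$g_k^*\le\eta^2c^{6\delta-1}\,\frac mk\,\max\Big(\frac km,\frac mk\Big)^\delta\qquad\text{for all }k.\tag{5.3}$$

*Proof.* Constants in this proof depend only on $\delta$. Set aside the vectors longer than $c$, and number the other non–zero vectors by decreasing length. Let $B_0$ consist of the first $2m$ indices, and let $B_i=(2^im,2^{i+1}m]$ for $i\ge1$. In $B_i$ the lengths are at most $\min(c,2^{-i/2})$.

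Given $\boldsymbol g$, select the vectors set aside and, in each $B_i$, those carrying the $\lfloor\eta m2^{-\delta i}\rfloor$ largest coefficients. A selection has at most $C\eta m$ elements. By the usual binomial estimate there are at most $\exp(C\eta\log(1/\eta)m)$ possible selections.

Let $1/p=1-2\delta$ and $1/p'=2\delta$. By (5.3), the unselected coefficients in $B_i$ have $\ell_p$ norm at most

$$C\eta^2c^{6\delta-1}m^{1/p}(2^{\delta i}/\eta)^{3\delta}\le C\eta\,c^{6\delta-1}m^{1/p}2^{\delta i}.$$

The expected $\ell_{p'}$ norm of $\{\langle G,u_\lambda\rangle\}_{\lambda\in B_i}$ is at most $C(2^im)^{2\delta}\min(c,2^{-i/2})$. By Hölder's inequality, the set $\mathcal K$ of all unselected sums therefore has

$$W\le C\eta mc^{6\delta-1}\sum_i2^{3\delta i}\min(c,2^{-i/2})\le C\eta m .$$

Apply Sudakov's inequality with $\rho=\sqrt m/20$. Each point in question lies within $\sqrt m/10$ of one of $\exp(C\eta\log(1/\eta)m)$ affine subspaces of dimension $d\le C\eta m$.

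The projection of the cube onto such a subspace can be covered by $21^d$ balls of radius $\sqrt m/10$. A ball of radius $\sqrt m/5$ contains at most $2^{m/4}$ vertices, since any two of them differ in at most $m/25$ coordinates. For small $\eta$ the total count is at most $2^{m/2}$. □

**Theorem 12** *For every Bessel family in $X$, with analysis operator $F$, there is $f\in H^1(0,1)$, $f\ge-1$, such that the indicator $x\in BV$ of $\{0<s<1,\ -2<t<f(s)\}$ has the following property. Every $\boldsymbol g\in\ell_2$ with $F^*\boldsymbol g=x$ satisfies $M_b(\boldsymbol g)=\infty$ for all $0\le b<2$.*

*Proof.* We may scale the Bessel bound to 1. We construct $\gamma=\sum_\nu\zeta_\nu$ in steps $\nu=1,2,\dots$, grouped into stages $r=2,3,\dots$. At the end we take $f=\gamma+L_\omega$ for a suitable $\omega\in[0,1]^2$. Write $x_\omega$ for the corresponding indicator.

For stage $r$ choose $\vartheta<1/2$ and $\delta\le1/20$, both positive, with $\vartheta(1-6\delta)>1/2-1/r$. Take $\eta$ from Lemma 11. Then take $N=N_r\ge2^{r^2}$ so large that Lemma 10 applies and

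$$\psi_0\eta^2N^{\vartheta(1-6\delta)}\ge N^{1/2-1/r}.$$

Consider a step $\nu$ of this stage, and let $\gamma_0$ be the sum of the earlier terms. We choose a dyadic $w=w_\nu\le4^{-N-1}$ subject to the following conditions, all of which hold for small $w$.

- We have $w_\nu\le w_{\nu-1}/(40Q)$. The first width satisfies $2Qw_1\le1$ and $w_1\operatorname{supp}\psi\subset[-1,1]$.
- We have $Qw_\nu\|\gamma_0''\|_{L_1}\le2^{-\nu}$.
- For every $a\in[N,2N]$, the window $[4^{-N/\delta}m_a,\,4^{N/\delta}m_a]$ begins beyond twice the end of the window used in the previous step.

Apply Lemma 10 to the functions $\phi_\lambda(s,t+\gamma_0(s))$, which again have Bessel bound 1. This gives $a=a_\nu$ and $m=m_a$. Let $u_\lambda(\omega)\in\mathbb R^m$ consist of their inner products with the functions (5.1). For a set of $\omega$ of measure at least $9/10$, Lemma 11 applies with $c=N^{-\vartheta}$.

By averaging over signs, there is $\varepsilon\in\{-1,1\}^m$ that is not among the exceptional points of Lemma 11 for all $\omega$ in a set $O_\nu$ with $|O_\nu|\ge1/2$. These sets are measurable, because (5.3) defines a weakly compact subset of $\ell_2$. Put

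$$\zeta_\nu(s)=w\sum_i\varepsilon_i\chi(ms-i).$$

End the stage as soon as the sum of its numbers $4^{-a_\nu}$ reaches $2^{-r}$. This sum is then at most $2^{1-r}$.

We have $|\gamma|\le1$ and $\|\zeta_\nu'\|^2=4^{-a_\nu}\|\chi'\|^2$. Integration by parts gives $|\langle\zeta_\nu',\gamma_0'\rangle|\le2^{-\nu}$. Hence the partial sums are bounded in $H^1$, and $\gamma\in H^1$.

The terms after step $\nu$ add up to at most $w/20$ in modulus. Moreover, $\int_{-\infty}^u\psi(t/w)\,dt=\psi_0u$ for $|u|\le Qw$. Therefore

$$\iint x_\omega(s,t+\gamma_0(s))\,e_i(s,t)\,ds\,dt=\frac{\psi_02^{-a/2}}m(\varepsilon_i+\epsilon_i'),\qquad|\epsilon_i'|\le\tfrac1{20}.$$

If $\omega\in O_\nu$ and $F^*\boldsymbol g=x_\omega$, then $\psi_0^{-1}m2^{a/2}\boldsymbol g$ must violate (5.3). So there is $k=k_\nu$ with

$$kg_k^*>N^{1/2-1/r}\,2^{-a/2}\max(k/m,m/k)^\delta .\tag{5.4}$$

Since $|O_\nu|\ge1/2$, the inequality

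$$\sum_{\nu\text{ in stage }r}4^{-a_\nu}1_{O_\nu}(\omega)\ge2^{-r-2}\tag{5.5}$$

holds on a set of measure at least $1/3$. Fix an $\omega$ that satisfies (5.5) for infinitely many $r$.

Suppose that $F^*\boldsymbol g=x_\omega$ and $M_b(\boldsymbol g)<\infty$ for some $b<2$. Then $\|\boldsymbol g\|_{1,\infty}\le2^{N_r}$ for large $r$, and (5.4) forces $k_\nu$ into the window of its step. Different steps thus lead to different terms of (1.2), each at least

$$\Phi_b\big(\tfrac12N_r^{1/2-1/r}2^{-a_\nu/2}\big)\ge C^{-1}4^{-a_\nu}N_r^{2-b-4/r}.$$

By (5.5), $M_b(\boldsymbol g)\ge C^{-1}2^{-r}N_r^{2-b-4/r}$ for infinitely many $r$. As $N_r\ge2^{r^2}$, this is a contradiction. □

The isometry in (1.1) does not avoid this obstruction. We have $F^*\boldsymbol g=(\boldsymbol LF)^*\boldsymbol{Lg}$, and $\boldsymbol LF$ is again the analysis operator of a Bessel family.

## 6 On linear coefficient rules

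The coefficients in Theorem 7 depend on the level curves of $x$. We now show that some nonlinear choice is unavoidable. The next theorem applies to the analysis operator of any frame and to any bounded linear right inverse of $F^*$.

**Theorem 13** *Let $R:X\to\ell_2$ be linear, bounded and bounded below. Then there is $x\in BV$ with $\limsup_kk(Rx)_k^*>0$. If $R$ maps $BV$ into $\ell_{1,\infty}$, then $x$ can be taken to be the indicator of a trapezoid.*

*Proof.* Only the case $R(BV)\subset\ell_{1,\infty}$ needs proof. The closed graph theorem then gives $\|Rx\|_{1,\infty}\le C|x|_{BV}$. Write $(Rx)_\lambda=\langle x,\phi_\lambda\rangle$. Constants may depend on $R$.

Let $x_\omega$ be the indicator of $\{0<s<1,\ -3<t<L_\omega(s)\}$. For $0<w<1$ put

$$y_\omega=x_{\omega+(w,0)}-2x_\omega+x_{\omega-(w,0)},\qquad\omega\in[-1,1]\times[0,1],$$

so that $\|y_\omega\|^2=2w$. Fix a probability density $\rho\in C_c^\infty(0,1)$. For $z=(s_0,t_0)\in(0,1)^2$, average over the lines through $z$:

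$$f_z=w^{-1}\int y_{(t_0-\theta s_0,\theta)}\,\rho(\theta)\,d\theta .\tag{6.1}$$

This is the restriction to $0<s<1$ of $w^{-1}E((\cdot-z)/w)$, where

$$E(s,t)=\int(1_{(0,1)}-1_{(-1,0)})(t-\theta s)\,\rho(\theta)\,d\theta .$$

The function $E$ is bounded, is locally of bounded variation, and is supported in $|t|\le|s|+1$. It equals 1 for $|s|<1/4<t<3/4$. For $|s|\ge1$, the substitution $u=t-\theta s$ and the vanishing mean of the profile give $|E|\le C|s|^{-2}$ and $|\nabla E|\le C|s|^{-3}$. Restricting to the strip adds at most 4 to the variation. Hence $|f_z|_{BV}\le C$ and $\|f_z\|^2\ge1/8$, uniformly in $z$ and $w$.

Since $\|\boldsymbol g\|_{\ell_2}^2\le2\|\boldsymbol g\|_{\ell_\infty}\|\boldsymbol g\|_{1,\infty}$, there are a constant $c>0$ and a measurable choice $\lambda(z)$ with

$$|\langle f_z,\phi_{\lambda(z)}\rangle|\ge2c .$$

On the other hand, $\|f_z(s,\cdot)\|_{L_2}\le Cw^{-1/2}(1+|s-s_0|/w)^{-3/2}$. The Cauchy–Schwarz inequality in $t$ and Young's inequality in $s$ give

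$$\int_0^1\sup_{t_0}|\langle f_z,\phi_\lambda\rangle|^2ds_0\le Cw .$$

Thus, for each $\lambda$, the points with $\lambda(z)=\lambda$ have their first coordinate in a set of measure at most $Cw$.

Let $\boldsymbol g_\omega$ consist of the entries of $Ry_\omega$ with modulus greater than $cw$, and let $N_\omega$ be their number. By (6.1),

$$c\le w^{-1}\int\big|(\boldsymbol g_{(t_0-\theta s_0,\theta)})_{\lambda(z)}\big|\,\rho(\theta)\,d\theta .$$

Integrate over $z$, substitute $\omega_0=t_0-\theta s_0$, and carry out the integration in $s_0$ first. This yields

$$c\le C\int\|\boldsymbol g_\omega\|_{\ell_1}d\omega\le C\int(wN_\omega)^{1/2}d\omega ,$$

with integrals over $[-1,1]\times[0,1]$. An entry of $Ry_\omega$ above $cw$ requires an entry above $cw/4$ for one of its three trapezoids. Consequently,

$$\int_{[-2,2]\times[0,1]}w\,\#\{\lambda:|(Rx_\omega)_\lambda|>cw/4\}\,d\omega\ge C^{-1}.$$

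The integrand is uniformly bounded by the weak $\ell_1$ estimate. By the reverse Fatou lemma, its upper limit along $w=2^{-k}$ is positive for some $\omega$. For this $\omega$ we have $\limsup_kk(Rx_\omega)_k^*>0$. □

Thus the weak $\ell_1$ estimate of [3] is optimal on the Lorentz scale among all Riesz bases and bounded linear coefficient rules. With free choice of expansion, as in (1.1), a frame with $BV\subset F^*\ell_{1,q}$ exists exactly when $q>4$. Two points are not settled here: the case $b=2$ in (1.2), and whether minimizers of (1.1) with an $\ell_1$ penalty inherit the decay of the expansions in Theorem 7.
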